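\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ci}{\perp\!\!\!\perp}
\DeclareMathOperator{\dist}{dist}

\title{Approximate Independence and the Stability of\\ Compositional Structures in Neural Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trager et al.\ showed that a softmax model satisfies a conditional independence relation exactly when certain interaction components of its embeddings are orthogonal. We prove a stable form of this equivalence for systems of relations. If the relations encoded by a sparse graph hold up to an error $\eps$ in log-probability, then all logits are within $O(\eps\log q)$ of those of a model with exact orthogonality. Here $q$ bounds the number of values of a variable, and the constant does not depend on the number of variables. The logarithm is optimal, and a class of graphs closed under subgraphs admits such a bound if and only if it has bounded degeneracy.
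\end{abstract}

\section{Introduction}

Learned representations often combine the attributes of their inputs in a nearly linear way. The parallelograms formed by word analogies are the best known instance~\cite{mikolov}, and sums of attribute vectors also account for part of the geometry of vision-language models~\cite{spaces,uselis}.

Trager, Achille, Perera, Zancato and Soatto~\cite{trager} gave an explanation for these patterns. They split the input and output embeddings of a softmax model into \emph{interaction components}, and proved that conditional independence is equivalent to the orthogonality of specified pairs of components. Both sides of their equivalence are exact conditions, which a trained model can only be expected to approximate.

Small errors matter because a compositional structure usually expresses many relations at once. Each relation may be repaired by a small change to the model, but the repairs can conflict, and making them one after another lets the error grow with the number of variables. Deleting the unwanted components does not avoid this growth either (Example~\ref{ex:majority}). It is therefore unclear whether the correspondence says anything about an inexact model with many attributes.

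In this paper we show that it does. When the relations are described by a sparse graph, a single correction enforces all of them, and its size is independent of the number of variables. The main theorem of~\cite{trager} is the case of one relation and zero error. We also identify the notion of sparsity that is needed, and give lower bounds for each factor in our estimate. Underlying these results is a stable version of the Hammersley--Clifford theorem, which extends the Kalton--Roberts theorem on nearly additive set functions~\cite{kr} to graphical models.

\section{Related work}

Several authors derive linear structure in embeddings from the softmax parameterization~\cite{spaces,park,jiang}. Our starting point is~\cite{trager}, which applies the classical theory of log-linear models~\cite{darroch,lauritzen} to factorizations of both inputs and outputs. Since then, Marconato et al.~\cite{marconato} have studied which linear properties are shared by models with the same distribution, and Uselis et al.~\cite{uselis} have deduced additive structure from exact requirements on compositional generalization.

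Approximate results are known for the comparison of two given models. Closeness in KL divergence need not make their representations similar~\cite{nielsen25}, whereas closeness of logits does under nondegeneracy assumptions~\cite{nielsen26}. This is one reason why we measure errors in logits. In our problem, however, no second model is given: we have to show that a nearby model with exact structure exists.

The closest mathematical precedent is the theorem of Kalton and Roberts~\cite{kr}, by which a nearly additive set function is close to an additive one, with a constant independent of the ground set. In our terms this is the case of binary variables and a graph without edges. The constant has been improved repeatedly~\cite{bpr,feige,ho}, and there are related results for polynomials on convex bodies~\cite{bk} and for vector-valued functions, where the theorem can fail~\cite{kochanek}. We know of no earlier bound of this kind for graphical models with interacting variables.

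Our proofs borrow several ideas. The use of concentrator graphs comes from~\cite{kr}. Duality with distributions having equal marginals, and a logarithmic bound in the number of variables, appear for set functions in~\cite{chierichetti}. Our recursion on the alphabet is modeled on circuits for sorting short keys~\cite{als}, and the reduction to shallow forests is in the spirit of low tree-depth decompositions~\cite{sparsity}. For the lower bounds we use entropy as a nearly affine function (see~\cite{dhr}) and a volume argument in the style of Gluskin~\cite{gluskin}.

\section{Preliminaries}

Let $\X=\X_1\times\dots\times\X_m$ and $\Y=\Y_1\times\dots\times\Y_n$ be finite sets, and let $V$ be a Euclidean space of dimension $d$. Two embeddings $\vu:\X\to V$ and $\vv:\Y\to V$ define the model
\begin{equation}\label{eq:model}
P(y\mid x)=\frac{\exp\langle\vu(x),\vv(y)\rangle}{\sum_{y'\in\Y}\exp\langle\vu(x),\vv(y')\rangle}.
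\end{equation}
The numbers $\langle\vu(x),\vv(y)\rangle$ are its \emph{logits}. We allow $m=0$, in which case $\X$ is a point. We write $z=(x,y)\in\Z=\X\times\Y$ and index the variables by $[N]\cong[m]\sqcup[n]$. Each variable takes at most $q$ values. We assume $N,q\ge2$ and put
\[
\Lambda=\log_2\min(q,N).
\]
The norm $\|\cdot\|$ of a real function is its maximum absolute value.

Systems of independence relations are described by a graph $G$ on $[N]$. Two sets of vertices are \emph{separated} if they are disjoint and no edge joins them. A \emph{clique} is a set of pairwise adjacent vertices, possibly empty, and $\omega$ is the largest size of a clique. The graph is \emph{$k$-degenerate} if its vertices can be ordered so that each has at most $k$ earlier neighbors, called its \emph{parents}. Equivalently, every nonempty subgraph has a vertex of degree at most $k$. Such a graph has a proper coloring with $k+1$ colors, so $\omega\le k+1$. Forests, planar graphs, and graphs of bounded degree or bounded treewidth all have bounded degeneracy. Throughout, $k\ge1$.

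\section{Interaction decompositions and stability}

We first recall the decomposition used in~\cite[Proposition~1 and Appendix~A]{trager}. For a map $\vw$ from a finite product set to a vector space, let $\pi_J\vw$ be its uniform average over the variables outside $J$. Its interaction components are
\[
\vw_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\pi_J\vw ,
\]
and $\vw=\sum_I\vw_I$. We need two facts about them.
\begin{enumerate}
\item[(F1)] Given a family $\mathcal S$ of sets of variables, $\vw$ is a sum of functions of $z_S$, $S\in\mathcal S$, if and only if $\vw_I=0$ for every $I$ contained in no member of $\mathcal S$.
\item[(F2)] The $(I\sqcup J)$-component of $\langle\vu,\vv\rangle:\X\times\Y\to\RR$ is $\langle\vu_I,\vv_J\rangle$.
\end{enumerate}

Let $\LL_G\subset\RR^\Z$ be spanned by the functions that depend only on the variables of a clique, and let $\dist_G(f)=\min_{g\in\LL_G}\|f-g\|$. For $z,z'\in\Z$, write $z^A$ for the point that agrees with $z'$ on $A$ and with $z$ elsewhere. For disjoint $A,B$, the quantity
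\[
\square_{A,B}f(z,z')=f(z)-f(z^A)-f(z^B)+f(z^{A\cup B})
\]
measures the failure of a parallelogram relation. The \emph{defect} of $f$ is
\[
\delta_G(f)=\max\{\|\square_{A,B}f\| : A,B\text{ separated in }G\}.
\]
Both $\dist_G$ and $\delta_G$ are seminorms. A clique cannot meet two separated sets, so $\delta_G$ vanishes on $\LL_G$ and $\delta_G\le4\dist_G$. The Hammersley--Clifford theorem says that $\delta_G$ vanishes only on $\LL_G$. Our main technical result is a quantitative form of this statement.

\begin{proposition}\label{prop:stability}
There is an absolute constant $\gamma$ such that, for every $k$-degenerate graph $G$ with clique number $\omega$ and every $f:\Z\to\RR$,
\begin{equation}\label{eq:kappa}
\dist_G(f)\le\kappa\,\delta_G(f),\qquad\text{where }\ \kappa=(k+1)^{\gamma\omega}\,\Lambda .
\end{equation}
\end{proposition}

For a fixed graph and fixed alphabets, some finite constant exists by linear algebra. The point is that $\kappa$ stays bounded as the graph grows, even if some vertices have very large degree. We prove this first for graphs built from shallow rooted forests, by routing samples through a network of linear size. We then pass from $G$ to an induced subgraph of that kind while retaining a fixed fraction of the distance. All proofs are in Appendix~\ref{sec:proofs}.

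\section{Main results}

Let $A,B,C$ be a partition of $[N]$. We say that $Z_A\ci Z_B\mid_X Z_C$ holds \emph{up to $\eps$} if there are real functions $f,g,h$ with
\begin{equation}\label{eq:approx}
\bigl|\log P(y\mid x)-f(z_A,z_C)-g(z_B,z_C)-h(x)\bigr|\le\eps\qquad\text{for all }z=(x,y).
\end{equation}
For $\eps=0$ this is the relation studied in~\cite{trager}, by Lemma~2 of that paper. It can be checked on the centered logits $\ell(x,y)=\langle\vu(x),\vv(y)-\vv_\varnothing\rangle$.

\begin{lemma}\label{lem:squares}
If $Z_A\ci Z_B\mid_X Z_C$ holds up to $\eps$, then $\|\square_{A,B}\ell\|\le8\eps$. If $\|\square_{A,B}\ell\|\le\eps$, then the relation holds up to $\eps$.
\end{lemma}

We attach two errors to a model and a graph $G$. The \emph{probabilistic error} $\eps_G$ is the least $\eps$ such that $Z_A\ci Z_B\mid_X Z_C$ holds up to $\eps$ for every partition with $A,B$ separated. The functions in~\eqref{eq:approx} may be chosen anew for each partition. The \emph{geometric error} $D_G$ is the least value of $\|\langle\vu,\vv\rangle-\langle\hat\vu,\hat\vv\rangle\|$ over embeddings $\hat\vu,\hat\vv$, into any Euclidean space, that satisfy
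\begin{equation}\label{eq:orth}
\langle\hat\vu_I,\hat\vv_J\rangle=0\qquad\text{whenever $J\ne\varnothing$ and $I\sqcup J$ is not a clique of $G$.}
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be a $k$-degenerate graph on the input and output variables, with clique number $\omega$. Every model of the form~\eqref{eq:model} satisfies
\[
\eps_G\ \le\ D_G\ \le\ 8\,(k+1)^{\gamma\omega}\,\log_2\min(q,N)\cdot\eps_G .
\]
\end{theorem}

There is no assumption on the norms or the dimension of the embeddings, and no lower bound on the probabilities. To recover~\cite[Theorem~3]{trager}, let $G$ contain all edges except those between $A$ and $B$. The relations of $G$ all follow from $Z_A\ci Z_B\mid_X Z_C$, and its non-cliques are the sets meeting both $A$ and $B$. By (F2), $D_G=0$ says that $\vu,\vv$ themselves satisfy~\eqref{eq:orth}. So that theorem is the equivalence of $\eps_G=0$ and $D_G=0$ for this graph.

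We next show that the ingredients of the bound are necessary. Let $K(G,q)$ be the least constant such that $D_G\le K(G,q)\,\eps_G$ for all models whose variables are the vertices of $G$ and take at most $q$ values, however they are divided into inputs and outputs.

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{enumerate}
\item[(a)] Every $k$-degenerate graph on $N\ge(k+1)^2$ vertices has $K(G,q)\ge\frac18\log_2\min(q,N)$.
\item[(b)] Every graph of minimum degree at least $k$ has a bipartite subgraph $H$ with $K(H,2)\ge\sqrt k/300$.
\item[(c)] For all sufficiently large $k$ and all $2\le\omega\le k^{1/3}$, some $k$-degenerate graph with clique number at most $\omega$ has $K(G,2)\ge k^{\omega/50}$.
\end{enumerate}
In particular, for fixed $q\ge2$ and a class of graphs closed under subgraphs, $K(G,q)$ is bounded on the class if and only if the class has bounded degeneracy.
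\end{theorem}

Thus, for fixed $k$, the optimal constant has order $\log\min(q,N)$ for \emph{every} large $k$-degenerate graph. For binary variables and in the range of (c), its largest value is $k^{\Theta(\omega)}$.

The corrected embeddings in Theorem~\ref{thm:main} may need more than $d$ dimensions. When the relations concern only outputs or only inputs, as in~\cite[Propositions~4 and~5]{trager}, we can stay in $V$, leave one embedding unchanged, and make the unwanted components of the other vanish. In the next two statements, $G$ is $k$-degenerate and $\kappa$ is given by~\eqref{eq:kappa}, counting only the variables that are vertices of $G$.

\begin{proposition}\label{prop:outputs}
Let $G$ be a graph on the output variables and let $\X_0\subset\X$. Suppose that for each $x\in\X_0$ the distribution $P(\,\cdot\mid x)$, viewed as a model with $m=0$, has $\eps_G\le\eps$. Then there is $\hat\vv:\Y\to V$ such that $\hat\vv_J=0$ for every non-clique $J$ and
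\[
|\langle\vu(x),\hat\vv(y)-\vv(y)\rangle|\le8\kappa\sqrt d\,\eps\qquad(x\in\X_0,\ y\in\Y).
\]
The order $\sqrt d$ is optimal, even for binary variables and graphs without edges.
\end{proposition}

\begin{proposition}\label{prop:inputs}
Let $G$ be a graph on the input variables. Suppose that $X_A\ci X_B\mid_X(X_C,Y)$ holds up to $\eps$ for every partition $A,B,C$ of $[m]$ with $A,B$ separated. Then there is $\hat\vu:\X\to V$ such that $\hat\vu_I=0$ for every non-clique $I$ and
\[
|\langle\hat\vu(x)-\vu(x),\vv(y)-\vv_\varnothing\rangle|\le8\kappa\sqrt d\,\eps\qquad(x\in\X,\ y\in\Y).
\]
\end{proposition}

The first bound does not depend on the number of contexts, and the second does not depend on the size of the output vocabulary.

\section{Examples and discussion}

\begin{example}[Analogies with many attributes]
Take the graph without edges in Proposition~\ref{prop:inputs}. By Lemma~\ref{lem:squares}, the hypothesis says that changing two disjoint groups of attributes produces a parallelogram, up to $O(\eps)$ in each centered logit. The conclusion gives one embedding $\hat\vu_\varnothing+\sum_i\hat\vu_i(x_i)$ that reproduces all centered logits up to $O(\eps\sqrt d\log q)$, however many attributes there are.

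It is essential to test groups of attributes. The function $f(z)=(\sum_iz_i)^2$ on $\{\pm1\}^N$ has $\|\square_{\{i\},\{j\}}f\|\le8$. Its mean is $N^2$ on the two constant strings and $N$ on the whole cube, while these two means agree for any additive function. Hence $\dist_G(f)\ge(N^2-N)/2$.
\end{example}

\begin{example}[Deleting components]\label{ex:majority}
The obvious way to impose a structure is to set the unwanted components to zero. Let $N$ be odd and $f(z)=\operatorname{sign}(\sum_iz_i)$, which is within $1$ of the zero function. Deleting its components of order at least two leaves $\beta\sum_iz_i$, where $\beta N=\EE|\sum_iz_i|\ge\sqrt{N/2}$. This changes the value at $(1,\dots,1)$ by at least $\sqrt{N/2}-1$. A correction as accurate as the one in Theorem~\ref{thm:main} must in general alter the permitted components too.
\end{example}

\begin{example}[Vision-language and sequence models]
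The condition $P(y\mid x)\propto\prod_if_i(x_i,y_i)$, proposed in~\cite{trager} for images and captions, corresponds to the matching with edges $\{X_i,Y_i\}$. Here $k=1$ and $\omega=2$, so $D_G=O(\eps_G\log q)$ with an absolute constant. The same holds for any tree. If instead each token $Y_t$ is predicted from $X_t$ and the preceding $r$ tokens, the graph with cliques $\{X_t,Y_{t-r},\dots,Y_t\}$ is $(r+1)$-degenerate, and the bound does not depend on the length of the sequence.
\end{example}

\begin{example}[Mutual information]
The way errors are measured matters. For $N$ copies of one fair coin, any two complementary groups have mutual information at most $\log2$, yet the KL divergence to the nearest product distribution is $(N-1)\log2$. By continuity the gap persists for positive distributions. So the analogue of Theorem~\ref{thm:main} for these quantities fails even when $G$ has no edges.
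\end{example}

\section{Conclusions}

The correspondence between conditional independence and orthogonality of interaction components survives small errors. The loss is independent of the number of variables for graphs of bounded degeneracy, and among classes closed under subgraphs this condition is necessary.

Some questions remain. We have not optimized $\gamma$, our lower bounds treat the factors of the estimate separately, and we do not determine the growth of the constant when $\omega$ is comparable to $k$. For relations that mix inputs and outputs, we do not control the dimension of the corrected embeddings. Finally, our hypotheses bound worst-case errors, and our proof does not give an efficient algorithm for finding the correction.

\appendix

\section{Proofs}\label{sec:proofs}

Fix a base point $o\in\Z$. For $U\subset[N]$, let $z|U$ agree with $z$ on $U$ and with $o$ elsewhere. Fixing some variables of a function does not increase its defect, whether this is computed in $G$ or in the subgraph induced on the remaining variables. When we pass to such a subgraph, we keep the original value of $\Lambda$.

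Proposition~\ref{prop:stability} rests on two lemmas. For the first, the \emph{closure} of a rooted forest is the graph joining every vertex to all its ancestors. The \emph{height} of the forest is the largest number of vertices on a path from a root to a leaf.

We use the existence of linear-size superconcentrators~\cite{valiant,pippenger}: there is a constant $c\ge1$ such that, for every $r$, some directed acyclic graph with $r$ sources, $r$ sinks distinct from them, and at most $cr$ edges has the following property. Any set of sources can be joined to any set of sinks of the same size, in some order, by vertex-disjoint paths. Put $c_0=8c$.

\begin{lemma}\label{lem:forest}
If $H$ is the closure of a rooted forest of height at most $p$, then $\dist_H(f)\le c_0\,p\,\Lambda\,\delta_H(f)$ for every $f$.
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=0$ there are no variables and the claim is trivial. Write $\delta=\delta_H(f)$, and call the vertex sets of the trees \emph{blocks}. A union of blocks is separated from its complement.

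Call two probability distributions $\mu,\nu$ on $\Z$ \emph{matched} if they have rational weights and equal marginals on every clique. By duality, $\dist_H(f)$ is the maximum of $\sum_z\lambda(z)f(z)$ over $\lambda\perp\LL_H$ with $\sum_z|\lambda(z)|\le1$. These $\lambda$ are exactly the functions $(\mu-\nu)/2$ for distributions with equal clique marginals. Such pairs form a rational polytope, so
\[
2\dist_H(f)=\max\{\EE_\mu f-\EE_\nu f:\mu,\nu\text{ matched}\}.
\]
Let $M_s$ be the supremum of $\EE_\mu f-\EE_\nu f$ over matched pairs under which each root takes at most $s$ values. Then $M_q=2\dist_H(f)$. When $s=1$ the roots are fixed, and deleting them lowers the height. So $M_1\le2c_0(p-1)\Lambda\delta$ by induction. We will show that
\begin{equation}\label{eq:two}
M_q\le M_1+8c\lceil\log_2q\rceil\delta
\qquad\text{and}\qquad
M_q\le M_1+\lceil\log_2N\rceil\delta .
\end{equation}
Since $\Lambda\ge1$, these give $M_q\le M_1+2c_0\Lambda\delta$, which completes the induction.

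\smallskip\noindent\emph{Routing.} Take a list of $2r$ points of $\Z$, and for each block $j$ choose a set $S_j$ of $r$ positions in the list. We claim that the entries of each block can be permuted among the positions so that those from $S_j$ come first, while the average of $f$ over the list changes by at most $2c\delta$.

Place the points at the sources of a superconcentrator with $2r$ sources, and place $o$ at all other nodes. For each block $j$, choose disjoint paths from $S_j$ to the first $r$ sinks. Visit the edges in a topological order of their tails. At each edge, exchange between its endpoints the entries of those blocks whose paths use the edge. If $A$ is the union of these blocks and $B$ its complement, the exchange replaces two points $z,z'$ by $z^A,z^B$. It therefore changes the sum of $f$ over all nodes by at most $|\square_{A,B}f(z,z')|\le\delta$.

After this pass, the chosen entries are at the first $r$ sinks, and the other nodes on their paths hold the corresponding entries of $o$. A second pass moves the remaining entries to the last $r$ sinks. All nodes other than the sinks now hold $o$. We have made at most $4cr$ exchanges, and the terms $f(o)$ cancel when we compare the initial and final sums. The points at the sinks form the required list.

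\smallskip\noindent\emph{Halving the alphabets.} Let $\mu,\nu$ be matched, with at most $s$ values for each root. Represent both as empirical distributions of lists of the same length $2r$. The root of block $j$ takes the value $a$ the same number $n_j(a)$ of times in both lists. Its $\lceil s/2\rceil$ most frequent values fill at least half of the positions. So we can choose integers $0\le t_j(a)\le n_j(a)$ with $\sum_at_j(a)=r$, of which at most $\lceil s/2\rceil$ are nonzero.

In the list for $\mu$, form $S_j$ by choosing uniformly at random $t_j(a)$ of the positions with root value $a$, for every $a$. Apply the routing claim, with a fixed choice of paths for each outcome. Let $\mu_1,\mu_2$ be the expected empirical distributions of the two halves of the new list. They are rational, and
\[
\bigl|\EE_\mu f-\tfrac12\EE_{\mu_1}f-\tfrac12\EE_{\mu_2}f\bigr|\le2c\delta .
\]
Define $\nu_1,\nu_2$ in the same way, with the same $t_j(a)$. Suppose that a clique $Q$ contains the root of block $j$, and that $z_Q$ gives this root a value $a$ with $n_j(a)>0$. Then
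\[
\mu_1(z_Q)=\frac{2t_j(a)}{n_j(a)}\,\mu(z_Q),\qquad \mu_2(z_Q)=2\mu(z_Q)-\mu_1(z_Q),
\]
and likewise for $\nu$. Every clique is contained in a clique with a root, so $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ are matched. Their roots take at most $\lceil s/2\rceil$ and $s$ values respectively. Hence
\[
M_s\le\tfrac12M_{\lceil s/2\rceil}+\tfrac12M_s+4c\delta .
\]
As $M_s$ is finite, $M_s\le M_{\lceil s/2\rceil}+8c\delta$. Iterating gives the first bound in~\eqref{eq:two}.

\smallskip\noindent\emph{Making the blocks independent.} Label the blocks by distinct binary strings of length $\lceil\log_2N\rceil$. For each digit in turn, let $A,B$ be the unions of the blocks with digit $0$ and $1$, and replace $\mu$ by the product of its marginals on $A$ and $B$. Averaging $\square_{A,B}f$ over two independent samples of $\mu$ shows that $\EE_\mu f$ changes by at most $\delta/2$. At the end, the blocks are independent and have their original marginals. Treat $\nu$ in the same way. The roots now have the same joint law under both distributions, and conditioning on their values gives matched pairs with $s=1$. This proves the second bound in~\eqref{eq:two}.
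\end{proof}

For the second lemma, suppose that the vertices of $G$ are properly colored, with color classes $W_1,\dots,W_p$. We call $f$ \emph{grounded} if $f(z)=0$ whenever $z$ agrees with $o$ on an entire color class.

\begin{lemma}\label{lem:grounded}
There is an absolute constant $\gamma_1$ such that, if $G$ is $k$-degenerate, $1\le p\le k+1$, and $f$ is grounded, then $\dist_G(f)\le(k+1)^{\gamma_1p}\Lambda\,\delta_G(f)$.
\end{lemma}

\begin{proof}
Fix an ordering in which every vertex has at most $k$ parents, and let $\delta=\delta_G(f)$. For a set of vertices $U$, define
\[
U_s=U\cap W_s,\qquad f_U(z)=f(z|U),\qquad \Phi(U)=\dist_G(f_U)+2c_0\delta .
\]
If some $U_s$ is empty, then $f_U=0$. For separated $A,B\subset U$ we have
\begin{equation}\label{eq:basic}
\|f_U-f_{U\setminus A}-f_{U\setminus B}+f_{U\setminus(A\cup B)}\|\le\delta .
\end{equation}
We say that shrinking $U$ to $U'\subset U$ has \emph{cost} $\lambda$ if $\Phi(U)\le\lambda\Phi(U')$. The costs of successive steps multiply. We use three operations, each of which changes only one color class.

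\smallskip\noindent\emph{Splitting.} Given a partition of $U_s$ into $r$ parts, we can replace $U_s$ by one of the parts at cost $r$. Indeed, if $U_s=A\sqcup B$, then~\eqref{eq:basic} gives $\Phi(U)\le\Phi(U\setminus A)+\Phi(U\setminus B)$, and we iterate.

\smallskip\noindent\emph{Pruning.} If $s\ne t$ and $B\subset U_t$ has no neighbors in $U_s$, we can delete $B$ at cost $2$. Indeed, \eqref{eq:basic} with $A=U_s$ gives $\|f_U-f_{U\setminus B}\|\le\delta$.

\smallskip\noindent\emph{Sampling.} Suppose that a random set $A\subset U_s$ contains each vertex of $U_s$ with probability at least $\alpha>0$. Then we can replace $U_s$ by a subset of some outcome of $A$ at cost $2/\alpha$.

To see this, discard vertices of $A$ at random so that all these probabilities equal $\alpha$, and write $U^A=(U\setminus U_s)\cup A$. For fixed $z$, the map $g(A)=f_{U^A}(z)$ is a function of binary variables indexed by $U_s$. It satisfies $g(\varnothing)=0$ and has defect at most $\delta$ for the graph without edges. By Lemma~\ref{lem:forest} with height $1$ and $q=2$, it is within $c_0\delta$ of an affine function $g'$. Since $\EE g'(A)=\alpha g'(U_s)+(1-\alpha)g'(\varnothing)$, we get $|\EE g(A)-\alpha g(U_s)|\le2c_0\delta$. As $z$ was arbitrary,
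\[
\|\alpha f_U-\EE f_{U^A}\|\le2c_0\delta .
\]
Thus $\alpha\dist_G(f_U)\le\max_A\Phi(U^A)$, and so $\Phi(U)\le(2/\alpha)\max_A\Phi(U^A)$.

\smallskip
We now start with $U$ equal to the whole vertex set and shrink it.

\smallskip\noindent\emph{Step 1: comparing two colors.} Say that $s$ \emph{controls} $t$ if every vertex of $U_s$ has at most one neighbor in $U_t$. This property survives shrinking. We claim that, for any $s\ne t$, we can make one of them control the other at cost $144k^4$.

Give the vertices of $U_t$ independent uniform labels from $[k^2]$. For each vertex of $U_s$, its parents in $U_t$ have distinct labels with probability at least $1-\binom k2/k^2\ge1/2$. By sampling, at cost $4$ we may assume that this holds for all of $U_s$ under one labeling. Split $U_t$ by that labeling, at cost $k^2$. Every vertex of $U_s$ now has at most one parent in $U_t$. Repeat with $s$ and $t$ exchanged.

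Each vertex of $U_s\cup U_t$ now has at most one parent in that set. Define its depth as the number of times one can move to a parent within the set. Split both classes by this depth modulo $3$, at cost $9$, and let $a,b$ be the residues kept in $U_s,U_t$. An edge whose later endpoint is in $U_s$ forces $a\equiv b+1$, and an edge whose later endpoint is in $U_t$ forces $b\equiv a+1$. These cannot both hold modulo $3$. So all edges between the two classes have their later endpoint in the same class, and that class controls the other.

\smallskip\noindent\emph{Step 2: finding a leading color.} Begin with color $1$ as leader. Compare the current leader with the colors $2,\dots,p$ in turn, each time keeping a controlling color as leader. This costs $(144k^4)^{p-1}$. Let $*$ be the final leader. Every $t\ne*$ is controlled by the color $w(t)$ that eliminated it, and iterating $w$ leads to $*$.

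If a class is now empty, then $\Phi(U)=2c_0\delta$ and we stop. Otherwise, choose maps $\sigma_t:U_{w(t)}\to U_t$ that send each vertex to its neighbor in $U_t$ whenever it has one. Every $i\in U_*$ then determines one vertex of each color:
\[
Q(i)=\{i_1,\dots,i_p\},\qquad i_*=i,\qquad i_t=\sigma_t(i_{w(t)})\quad(t\ne*).
\]

\smallskip\noindent\emph{Step 3: isolating the sets $Q(i)$.} Let $T$ contain each vertex of $G$ independently with probability $\rho=(k+1)^{-2}$. Call $i\in U_*$ \emph{good} if $Q(i)\subset T$ and no parent of a member of $Q(i)$ lies in $T\setminus Q(i)$. Since $pk\le\rho^{-1}-1$, this has probability at least $\rho^p(1-\rho)^{pk}\ge\rho^p/e$. By sampling, at cost $2e(k+1)^{2p}$ we may assume that all of $U_*$ is good for one set $T$.

Next split $U_*$ into at most $\binom p2+1\le p^2$ parts, so that the part $D$ that we keep satisfies one of the following:
\begin{enumerate}
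\item[(i)] there are $s\ne t$ such that $i_s$ and $i_t$ are non-adjacent for all $i\in D$;
\item[(ii)] $Q(i)$ is a clique for all $i\in D$.
\end{enumerate}
Finally, replace $U_t$ by $\{i_t:i\in D\}$ for each $t\ne*$, treating $w(t)$ before $t$. The deleted vertices have no neighbors in $\{i_{w(t)}:i\in D\}$, so each replacement is a pruning. Together they cost $2^{p-1}$. We now have $U=\bigcup_{i\in D}Q(i)\subset T$, and therefore
\begin{equation}\label{eq:closed}
\text{if $i\in D$ and $j\in Q(i)$, then all parents of $j$ in $U$ belong to $Q(i)$.}
\end{equation}

\smallskip\noindent\emph{Step 4: the remaining graph.} By~\eqref{eq:closed}, every edge within $U$ lies in some $Q(i)$ with $i\in D$. In case (i), the sets $U_s,U_t$ are thus separated, and~\eqref{eq:basic} gives $\|f_U\|\le\delta$.

In case (ii), the parents in $U$ of a vertex $j\in Q(i)$ are exactly the earlier members of $Q(i)$. Link each vertex of $U$ to its latest parent in $U$, if it has one. This defines a rooted forest in which the ancestors of $j\in Q(i)$ are again the earlier members of $Q(i)$. The forest has height at most $p$, and its closure is the induced subgraph $G[U]$. Since $f_U$ depends only on $z_U$ and $\LL_{G[U]}\subset\LL_G$, Lemma~\ref{lem:forest} gives $\dist_G(f_U)\le c_0p\Lambda\delta$.

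In all cases $\Phi(U)\le3c_0p\Lambda\delta$. Multiplying the costs yields
\[
\dist_G(f)\le(144k^4)^{p-1}\cdot2e(k+1)^{2p}\cdot p^2\cdot2^{p-1}\cdot3c_0p\Lambda\delta ,
\]
which has the required form because $k+1\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Take a proper coloring with classes $W_1,\dots,W_{k+1}$. Let $R_sf(z)=f(z|([N]\setminus W_s))$ and $\Delta_s=1-R_s$. These operators are commuting projections. For $S\subset[k+1]$, write $R_S,\Delta_S$ for their products over $S$, and $W_S=\bigcup_{s\in S}W_s$. Expand $\prod_s(R_s+\Delta_s)$, and group the terms with more than $\omega$ factors $\Delta_s$ according to the first $\omega+1$ of them. This gives
\[
f=\sum_{|S|\le\omega}\Delta_SR_{[k+1]\setminus S}f+\sum_{|S|=\omega+1}\Delta_SR_{[\max S]\setminus S}f .
\]
There are at most $(k+2)^{\omega+1}$ terms, and the one indexed by $S$ has defect at most $2^{|S|}\delta_G(f)$.

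The term with $S=\varnothing$ is constant. Any other term of the first sum depends only on the variables in $W_S$ and is grounded on $G[W_S]$. By Lemma~\ref{lem:grounded}, its distance from $\LL_G$ is at most $2^\omega(k+1)^{\gamma_1\omega}\Lambda\delta_G(f)$.

In a term of the second sum, fix the variables outside $W_S$ arbitrarily. The resulting function $g$ is grounded on $G[W_S]$ and satisfies $\Delta_Sg=g$. Every clique misses some color in $S$, so $\Delta_S$ annihilates $\LL_{G[W_S]}$. Hence, by Lemma~\ref{lem:grounded},
\[
\|g\|\le2^{\omega+1}\dist_{G[W_S]}(g)\le4^{\omega+1}(k+1)^{\gamma_1(\omega+1)}\Lambda\,\delta_G(f).
\]
This bounds the norm of the whole term. Summing over $S$ proves the claim, since $k,\omega\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Let $\pi$ denote averaging over $y$. The difference $\log P-\ell$ depends only on $x$, and $\ell=(1-\pi)\log P$. If~\eqref{eq:approx} holds, then $\ell$ is within $2\eps$ of $(1-\pi)f+(1-\pi)g$. The first summand does not depend on $z_B$ and the second does not depend on $z_A$, so $\square_{A,B}$ annihilates both. Thus $\|\square_{A,B}\ell\|\le8\eps$. Conversely, take $z'=o$. Then $\ell(z)$ is within $\|\square_{A,B}\ell\|$ of $\ell(z^B)+\ell(z^A)-\ell(z^{A\cup B})$, which gives~\eqref{eq:approx}.
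\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (F1) and (F2), condition~\eqref{eq:orth} says that $\langle\hat\vu,\hat\vv\rangle\in\LL_G+\RR^\X$. Every function $F$ on $\X\times\Y$ is the logit function of a pair of embeddings into $\RR^\Y$: take $\hat\vu(x)=F(x,\cdot)$ and let the $\hat\vv(y)$ be the standard basis. So $D_G$ is the distance from $\langle\vu,\vv\rangle$ to $\LL_G+\RR^\X$. This is also the distance from $\ell$, and from $\log P$, to that space.

If $A,B$ are separated, every clique lies in $A\cup C$ or in $B\cup C$. Hence~\eqref{eq:approx} holds with $\eps=D_G$, and $\eps_G\le D_G$. In the other direction, Proposition~\ref{prop:stability} and Lemma~\ref{lem:squares} give
\[
D_G\le\dist_G(\ell)\le\kappa\,\delta_G(\ell)\le8\kappa\,\eps_G .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $f:\Z\to\RR$, treat all variables as outputs and take $V=\RR$, $\vu=1$, $\vv=f$. Then $D_G=\dist_G(f)$, and $\eps_G\le\delta_G(f)$ by Lemma~\ref{lem:squares}. It thus suffices to find functions for which $\dist_G(f)/\delta_G(f)$ is large.

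\smallskip
(a) Some color class has at least $N/(k+1)\ge\sqrt N$ vertices. Choose a subset $I$ of it of size $r=\min(q,\lceil\sqrt N\rceil)$, and let all variables take values in $[r]$. Let $\mu_z$ be the empirical distribution of $(z_i)_{i\in I}$, and let $f(z)=\operatorname{Ent}(\mu_z)$ be its entropy in bits. For any two distributions,
\[
0\le2\operatorname{Ent}\Bigl(\frac{\mu+\nu}2\Bigr)-\operatorname{Ent}(\mu)-\operatorname{Ent}(\nu)\le2 .
\]
Since $\mu_z+\mu_{z^{A\cup B}}=\mu_{z^A}+\mu_{z^B}$, it follows that $\delta_G(f)\le2$.

Fix the variables outside $I$. On $I$, compare a uniformly random constant string with a uniformly random cyclic shift of $(1,\dots,r)$. A clique meets $I$ in at most one vertex, so every function in $\LL_G$ has the same mean in both cases. The means of $f$ are $0$ and $\log_2r$. Hence $\dist_G(f)\ge\frac12\log_2r\ge\Lambda/4$, and the ratio is at least $\Lambda/8$.

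\smallskip
(b) A maximum cut gives a spanning bipartite subgraph $G_1$ of minimum degree at least $k/2$. Let its sides be $L,R$, with $|L|\ge N/2$. Put $f(z)=\sum_{ij\in G_1}z_iz_j$ on $\{\pm1\}^N$. Then $\|\square_{A,B}f\|\le4e(A,B)$, where $e(A,B)$ counts the edges of $G_1$ between $A$ and $B$.

Form $H$ by deleting each edge of $G_1$ independently with probability $1/2$. The probability that some pair with $e(A,B)\ge3N$ is separated in $H$ is at most $3^N2^{-3N}\le9/64$. Each vertex of $L$ loses at least $k/4$ edges with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$ this happens for at least a quarter of $L$. So we can fix $H$ for which $\delta_H(f)\le12N$ and at least $N/8$ vertices of $L$ lose at least $k/4$ edges.

Let $g\in\LL_H$. The part of $f-g$ that is odd in each of $z_L$ and $z_R$ has norm at most $\|f-g\|$. It is a bilinear form $z_L^\top Mz_R$, with $M_{ij}=1$ on the deleted edges. Khinchin's inequality~\cite{szarek} states that $\EE|\sum_ja_jz_j|\ge\|a\|_2/\sqrt2$ for uniform signs. Optimizing over $z_L$ and averaging over $z_R$ gives
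\[
\|f-g\|\ge\EE\sum_{i\in L}|(Mz_R)_i|\ge\frac N8\cdot\frac{\sqrt k}{2\sqrt2}.
\]
The ratio is therefore at least $\sqrt k/(192\sqrt2)\ge\sqrt k/300$.

\smallskip
(c) For $\omega=2$, apply (b) to the complete graph on $k+1$ vertices. For $\omega\ge3$, let $G$ be complete $\omega$-partite with parts of size $b=\lfloor k/\omega\rfloor$. It has at most $k$ vertices, so it is $k$-degenerate. Write $z=(z_{(1)},\dots,z_{(\omega)})$ with $z_{(s)}\in\{\pm1\}^b$. The space $\LL_G$ has dimension $(b+1)^\omega$.

Put $r=(b+1)^\omega+1\le k^\omega$ and $h=\lceil k^{1/7}\rceil$. There are $w_1,\dots,w_r\in\{\pm1\}^b$ with $|\langle w_t,w_{t'}\rangle|\le b/h$ for $t\ne t'$. Indeed, by Hoeffding's inequality random vectors fail with probability at most $r^2e^{-b/(2h^2)}$. This is less than $1$ for large $k$, because $b/h^2=\Omega(k^{8/21})$ and $\log r\le k^{1/3}\log k$. Define
\[
g_t(z)=\prod_{s=1}^\omega\frac{\langle w_t,z_{(s)}\rangle}b,\qquad
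\tau=(2/h)^{\omega/2},\qquad
f_t=g_t\,\mathbf 1_{\{|g_t|>\tau\}} .
\]
Then $g_t\in\LL_G$ and $\|f_t-g_t\|\le\tau$, so $\delta_G(f_t)\le4\tau$.

The Gram matrix of any $h$ of the unit vectors $w_t/\sqrt b$ has operator norm at most $2$. For a set $T$ of $h$ indices, the arithmetic-geometric mean inequality therefore gives
\[
\sum_{t\in T}|g_t(z)|^{2/\omega}\le\frac1\omega\sum_{s=1}^\omega\sum_{t\in T}\frac{\langle w_t,z_{(s)}\rangle^2}{b^2}\le2 .
\]
So fewer than $h$ of the $f_t$ are nonzero at any point, and fewer than $4h$ contribute to any value of $\square_{A,B}$. Consequently every $f=\sum_ta_tf_t$ with $|a_t|\le1$ has $\delta_G(f)\le16h\tau$.

At the point $\zeta_t=(w_t,\dots,w_t)$ we have $g_t=1$ and $|g_{t'}|\le h^{-\omega}\le\tau$ for $t'\ne t$. Thus $f(\zeta_t)=a_t$. Since $r>\dim\LL_G$, there is a nonzero $\lambda\in\RR^r$ with $\sum_t\lambda_tg(\zeta_t)=0$ for all $g\in\LL_G$. Choosing $a_t=\operatorname{sign}\lambda_t$ gives $\dist_G(f)\ge1$. For large $k$, the ratio is at least
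\[
\frac1{16h\tau}=\frac{(h/2)^{\omega/2-1}}{32}\ge\frac{k^{\omega/48}}{32}\ge k^{\omega/50},
\]
where we used $h/2\ge k^{1/8}$ and $\omega/2-1\ge\omega/6$.

\smallskip
Finally, a class that is closed under subgraphs and has unbounded degeneracy contains graphs of arbitrarily large minimum degree. The last assertion thus follows from (b), the inequality $K(H,q)\ge K(H,2)$, and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outputs}]
Define $T:V\to\RR^{\X_0}$ by $(Tw)_x=\langle\vu(x),w\rangle$. By Lemma~\ref{lem:squares}, each coordinate of $T\vv$ has defect at most $8\eps$. Proposition~\ref{prop:stability} gives $g:\Y\to\RR^{\X_0}$, with all coordinates in $\LL_G$, such that $\|g(y)-T\vv(y)\|_\infty\le8\kappa\eps$ for all $y$.

By the Kadec--Snobar theorem~\cite{ks}, a subspace of dimension at most $d$ of a normed space is the range of a projection of norm at most $\sqrt d$. Let $\Pi$ be such a projection from $(\RR^{\X_0},\|\cdot\|_\infty)$ onto $TV$, and let $T^+:TV\to V$ be a linear right inverse of $T$. Set $\hat\vv=T^+\Pi g$. Its non-clique components vanish by (F1), and $T\hat\vv-T\vv=\Pi(g-T\vv)$ gives the stated bound.

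We now prove optimality. By Kashin's theorem~\cite{kashin}, there is a $d$-dimensional subspace $S\subset\RR^{2d}$ on which $\|w\|_1\ge c_1\sqrt d\,\|w\|_2$, where $c_1>0$ is absolute. Let $V=S^\perp$, and let $P_S,P_V$ be the orthogonal projections.

The linear maps $\RR^d\to S$ form a Euclidean space of dimension $r=d^2$. In it, let $\mathcal B$ be the convex hull of the $4r$ maps $\pm P_Se_xe_i^\top$, for $x\in[2d]$ and $i\in[d]$. These have Frobenius norm at most $1$. The set $\mathcal B$ is covered by at most $2^{4r}$ simplices spanned by $0$ and $r$ of these maps, each of volume at most $1/r!\le(e/r)^r$. So $\frac r{64e}\mathcal B$ has volume, and hence standard Gaussian measure, at most $4^{-r}$. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$~\cite[Theorem~7.3.1]{vershynin}, so its norm is at most $4\sqrt d$ with probability at least $1/2$. We can therefore fix
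\[
M:\RR^d\to S\qquad\text{with}\qquad\|M\|_{\rm op}\le4\sqrt d,\qquad M\notin\frac{d^2}{64e}\,\mathcal B .
\]

Let $\X_0=\X=[2d]$, $\Y=\{\pm1\}^d$ and $\vu(x)=P_Ve_x$. By duality, the $\ell_\infty$ distance from $My$ to $V$ is
\[
\max_{0\ne w\in S}\frac{\langle My,w\rangle}{\|w\|_1}\le\frac{4\sqrt d}{c_1}=:\eps .
\]
Let $\vv(y)$ be a nearest point of $V$. For each $x$, the logit $\langle\vu(x),\vv(y)\rangle=\vv(y)_x$ is within $\eps$ of a linear function of $y$. So the hypothesis holds for the graph without edges.

An admissible $\hat\vv$ has the form $v_0+Ly$ with $L:\RR^d\to V$ linear. Suppose that it changes the logits by at most $\eta$. Comparing $y$ with $-y$ gives $\|(M-L)y\|_\infty\le\eta+\eps$ for all $y\in\Y$. Each of the $2d$ rows of $M-L$ then has $\ell_1$ norm at most $\eta+\eps$, so $M=P_S(M-L)\in2d(\eta+\eps)\mathcal B$. This forces $\eta+\eps>d/(128e)$, and hence $\eta/\eps=\Omega(\sqrt d)$ as $d\to\infty$.
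\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inputs}]
Define $T:V\to\RR^\Y$ by $(Tw)_y=\langle w,\vv(y)-\vv_\varnothing\rangle$. The coordinates of $T\vu$ are the functions $\ell(\cdot,y)$, which have defect at most $8\eps$ by Lemma~\ref{lem:squares}. The projection argument at the start of the previous proof, applied to $\vu$, gives $\hat\vu$.
\end{proof}

\end{document}
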